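\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Regularity and Branching of\\ Extent-Compatible Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimally invasive safety filter for a body with volume imposes one barrier constraint for each point of the workspace. We determine the exact regularity of such filters, assuming strict feasibility and constraints with Lipschitz state derivatives. Along every closed-loop trajectory, the input has a square-integrable derivative, with a bound independent of the number of constraints. This is sharp: if auxiliary states, one auxiliary input and an arbitrary compact family of barriers are allowed, every signal with a square-integrable derivative occurs. In the same sense, we characterize the feedback laws obtained by filtering nominal controllers with Lipschitz derivatives. We then show that uniqueness of trajectories can fail robustly. An elliptical unicycle near two round posts, with a constant nominal input, has a continuum of trajectories from one state of positive clearance, and so does every sufficiently close smooth system. Finally, raising the intervention cost by a factor $1+\epsilon^2$ yields a filter with Lipschitz constant $O(1/\epsilon)$, and this order is optimal for the same robot.
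\end{abstract}

\section{Introduction}
\label{sec:intro}

A safety filter replaces the input proposed by a nominal controller with the nearest input that satisfies a set of control barrier function (CBF) constraints \cite{ames}. A robot that occupies volume needs many such constraints. Srinivasan, Abate, Nilsson and Coogan \cite{extent} impose one for every point of the safe set, and approximate the resulting quadratic program (QP) by sum-of-squares (SOS) programming or by sampling. Densely sampled filters are now used on manipulators \cite{poisson}, and infinite families of constraints also arise from backup controllers and state uncertainty \cite{infinite}.

To use such a filter as a feedback law, one wants to know more than that it is safe. How quickly can its output change? Does it chatter more as constraints are added? Does the initial state determine the motion? These questions are usually set aside by assuming that the filter is locally Lipschitz.

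Lipschitz continuity holds when the gradients of the active constraints are linearly independent \cite{hager}, but a body that is close to obstacles at several points can violate this condition. Strict feasibility is the more natural hypothesis, and Robinson \cite{robinson} showed that it does not imply Lipschitz continuity. For finitely many constraints, Mestres, Allibhoy and Cort\'es \cite{regularity} describe the weaker properties that remain. They also use Robinson's program, whose constraints are not barrier conditions for the dynamics, to build a differential equation with nonunique solutions. For infinitely many constraints, Cohen, Ong, Mestres and Ames \cite{infinite} list regularity among the basic open questions and prove continuity. Perturbation theory gives H\"older continuity with exponent $1/2$ \cite{daniel,bs}, which still permits inputs of infinite total variation.

We prove four results for strictly feasible filters whose constraints have Lipschitz state derivatives.
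\begin{enumerate}
\item Every closed-loop input lies in the Sobolev space $H^1$, that is, it is absolutely continuous with square-integrable derivative. Under sample-and-hold, its total variation is bounded independently of the sampling period. Neither bound depends on the number of constraints (Theorem~\ref{thm:energy}).
\item Up to auxiliary states and one auxiliary input, the filters of nominal controllers with Lipschitz derivatives are exactly the maps whose squared increments are bounded by the Bregman divergence of a Lipschitz convex function (Theorem~\ref{thm:class}). In particular, every $H^1$ signal occurs. This converse uses general compact families of barriers, which need not come from a rigid body.
\item For an open set of smooth systems containing an elliptical unicycle, the filter of \cite{extent} has a continuum of trajectories from a single state, and it has no H\"older exponent above $1/2$ (Theorems~\ref{thm:branch} and~\ref{thm:unicycle}). Thus the Lipschitz assumption cannot be justified by genericity.
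\item An averaged filter satisfies all the original constraints, increases the intervention cost by a factor of at most $1+\epsilon^2$, and has Lipschitz constant $O(1/\epsilon)$. For the systems in 3), this order is optimal (Theorem~\ref{thm:average}).
\end{enumerate}

Several ingredients are classical. The H\"older bound and the semiconvexity of optimal values come from parametric optimization \cite{daniel,bs}. Our energy estimate adapts the difference-quotient method of elliptic regularity \cite{brezis}. The averaged filter is a variant of the Steiner-point selections in \cite[Ch.~9]{af}, which already give Lipschitz selections at a fixed multiple of the optimal cost. Our contribution there is the sharp dependence on $\epsilon$ for barrier filters.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:regularity} proves the energy estimate and its converse. Section~\ref{sec:branch} treats branching and the averaged controller, Section~\ref{sec:case} works out the unicycle, and Section~\ref{sec:conclusion} concludes.

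\section{Mathematical Background}
\label{sec:background}

The plant has state $x\in\R^n$, input $u\in\R^m$, and dynamics
\begin{equation}
\label{eq:system}
\dot x=F(x,u):=f(x)+g(x)u .
\end{equation}
In \cite{extent}, its \emph{extent} is the set $\{y\mid E(x,y)\le0\}$ of workspace points that it occupies. The extent must stay in the safe set $\C=\{y\mid h(y)\ge0\}$. Given class $\mathcal K$ functions $\alpha_1,\alpha_2$, the \emph{extent-compatible} constraints are
\begin{multline}
\label{eq:extent}
\M(x,y,u):=\frac{\partial E(x,y)}{\partial x}F(x,u)+\alpha_1(E(x,y))\\
+\alpha_2(h(y))\ge0\quad\text{for all }y\in\C .
\end{multline}

We work with an arbitrary family of functions
\[
s(x,y,u)=\ip{a(x,y)}{u}+b(x,y),\qquad y\in Y .
\]
The set of \emph{admissible} inputs and the \emph{filter} of a nominal controller $k$ are
\begin{align}
\U(x)&=\{u\mid s(x,y,u)\ge0\text{ for all }y\in Y\},\nonumber\\
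\pi(x)&=\argmin_{u\in\U(x)}|u-k(x)|^2 . \label{eq:filter}
\end{align}
Here $|\cdot|$ is the Euclidean norm or the induced operator norm.

\begin{assumption}
\label{as:main}
The set $\Omega\subset\R^n$ is convex, $Y$ is a compact metric space, and $a,b$ are continuous. There are $L\ge1$ and $\delta>0$ such that, on $\Omega$:
\begin{enumerate}
\item for each $y$, the maps $a(\cdot,y)$ and $b(\cdot,y)$ have derivatives that are bounded by $L$ and $L$-Lipschitz;
\item $f$, $g$ and $k$ are bounded by $L$ and $L$-Lipschitz;
\item for each $x$, some $\bar u(x)$ with $|\bar u(x)|\le L$ satisfies $s(x,y,\bar u(x))\ge\delta$ for all $y\in Y$.
\end{enumerate}
\end{assumption}

Throughout, $C$ denotes a constant that depends only on $L$ and $\delta$ and may change from line to line.

For smooth data and compact $\C$, the constraints \eqref{eq:extent} satisfy Assumption~\ref{as:main} near any state at which one input makes all of them strict. Subject to strict feasibility, the model also covers smoothly moving sample points and convex input bounds. It covers an SOS constraint $\M(x,\cdot,u)\in K$ as well, where $K$ is a closed convex cone of polynomials of bounded degree: take $Y$ to be the set of unit vectors in the dual cone. Time dependence is handled by adding a clock to the state.

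We use the standard multiplier rule for semi-infinite programs \cite{bs}, and include its short proof.

\begin{lemma}
\label{lem:kkt}
Under Assumption~\ref{as:main}, fix $x\in\Omega$. Then $|\pi(x)-k(x)|\le2L$. Moreover, there are finitely many $y_i\in Y$ and $\lambda_i\ge0$ such that $s(x,y_i,\pi(x))=0$ and
\[
\pi(x)-k(x)=\sum_i\lambda_i\,a(x,y_i),\qquad \sum_i\lambda_i\le L^2/\delta .
\]
\end{lemma}

\begin{proof}
We omit the argument $x$. Optimality gives $|\pi-k|\le|\bar u-k|\le2L$. On the compact set $Y_0$ of active indices we have $\ip{a(y)}{\bar u-\pi}\ge\delta$, so the convex cone generated by $a(Y_0)$ is closed.

If $\pi-k$ were outside this cone, some $d$ would satisfy $\ip{\pi-k}{d}<0$ and $\ip{a(y)}{d}\ge0$ on $Y_0$. Adding a small multiple of $\bar u-\pi$ to $d$ makes the latter inequalities strict. By compactness, $\pi+td$ would then be admissible for small $t>0$, contradicting optimality. Finally,
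\[
\delta\sum_i\lambda_i\le\ip{\pi-k}{\bar u-\pi}\le\tfrac14|\bar u-k|^2\le L^2 .\qedhere
\]
\end{proof}

\section{Regularity of Minimally Invasive Filters}
\label{sec:regularity}

\subsection{Problem Statement}

A \emph{closed-loop trajectory} is a continuously differentiable solution of $\dot x=F(x,\pi(x))$.

\begin{prob}
\label{prob:main}
Under Assumption~\ref{as:main}, determine which feedback laws and input signals the filter \eqref{eq:filter} can produce. Decide whether closed-loop trajectories are unique and, if they are not, how much optimality must be given up to obtain a Lipschitz controller.
\end{prob}

\subsection{Finite Energy of the Filtered Input}

The multipliers in Lemma~\ref{lem:kkt} may jump from one state to the next. The following inequality combines them into a single bounded vector, whose increments can then be summed by parts.

\begin{lemma}
\label{lem:key}
Under Assumption~\ref{as:main}, there is a map $p:\Omega\to\R^n$ with $|p|\le C$ such that, for all $x,x'\in\Omega$,
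\begin{multline}
\label{eq:oneside}
\ip{\pi(x)-k(x)}{\Delta\pi}\\
\ge\ip{p(x)}{\Delta x}-\tfrac18|\Delta\pi|^2-C|\Delta x|^2
\end{multline}
and
\begin{equation}
\label{eq:twoside}
|\Delta\pi|^2\le2\ip{\Delta p}{\Delta x}+C|\Delta x|^2 .
\end{equation}
Here $\Delta$ denotes the value at $x'$ minus the value at $x$.
\end{lemma}

\begin{proof}
With the multipliers at $x$, set
\[
p(x)=-\sum_i\lambda_i\nabla_xs(x,y_i,\pi(x)),
\]
where the gradient is taken with the input held fixed. Since $|\pi|\le3L$, we have $|p|\le C$. The input $\pi(x')$ is admissible at $x'$, and $y_i$ is active at $x$. Taylor's formula therefore gives
\begin{align*}
0&\le s(x',y_i,\pi(x'))\\
&\le\ip{a(x,y_i)}{\Delta\pi}+\ip{\nabla_xs(x,y_i,\pi(x))}{\Delta x}\\
&\qquad+L|\Delta x||\Delta\pi|+C|\Delta x|^2 .
\end{align*}
Multiply by $\lambda_i$, sum, and apply Young's inequality to the mixed term. This proves \eqref{eq:oneside}.

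Adding \eqref{eq:oneside} to the same inequality with $x$ and $x'$ exchanged gives
\[
\tfrac34|\Delta\pi|^2\le\ip{\Delta k}{\Delta\pi}+\ip{\Delta p}{\Delta x}+C|\Delta x|^2 .
\]
Since $\ip{\Delta k}{\Delta\pi}\le\frac14|\Delta\pi|^2+L^2|\Delta x|^2$, we obtain \eqref{eq:twoside}.
\end{proof}

\begin{thm}
\label{thm:energy}
Under Assumption~\ref{as:main}, the following hold with $C=C(L,\delta)$.
\begin{enumerate}
\item $|\pi(x)-\pi(x')|\le C|x-x'|^{1/2}$ on $\Omega$.
\item Let $x:[0,T]\to\Omega$ be a closed-loop trajectory, or a line segment traversed at unit speed. Then $u(t)=\pi(x(t))$ is absolutely continuous and
\begin{equation}
\label{eq:energy}
\int_0^T|\dot u(t)|^2\,dt\le C(1+T).
\end{equation}
In particular, $\pi$ is locally $H^1$ in the interior of $\Omega$.
\item Suppose that $u_j=\pi(x(j\tau))$ is applied to \eqref{eq:system} on $[j\tau,(j+1)\tau)$, and that the state stays in $\Omega$ up to time $T=N\tau$. Then
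\[
\sum_{j=0}^{N-1}|u_{j+1}-u_j|\le C(1+T).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part 1) follows from \eqref{eq:twoside}, because $p$ and $\pi$ are bounded.

Let $x_0,\dots,x_N\in\Omega$ have steps $d_j=x_{j+1}-x_j$ with $|d_j|\le C\tau$, and put $p_j=p(x_j)$. Summation by parts gives
\begin{multline*}
\sum_{j=0}^{N-1}\ip{p_{j+1}-p_j}{d_j}=\ip{p_N}{d_{N-1}}-\ip{p_0}{d_0}\\
-\sum_{j=1}^{N-1}\ip{p_j}{d_j-d_{j-1}} .
\end{multline*}
Hence \eqref{eq:twoside} implies
\begin{multline}
\label{eq:discrete}
\sum_{j=0}^{N-1}|\pi(x_{j+1})-\pi(x_j)|^2\\
\le C\Big(N\tau^2+\tau+\sum_{j=1}^{N-1}|d_j-d_{j-1}|\Big).
\end{multline}

For part 2), fix $0<\tau<T/2$ and define
\begin{align*}
I&=\int_0^{T-\tau}|u(t+\tau)-u(t)|^2\,dt,\\
J&=\int_0^{T-\tau}|\dot x(t+\tau)-\dot x(t)|\,dt .
\end{align*}
Both are finite, since $u$ and $\dot x$ are continuous. For $\sigma\in[0,\tau)$, apply \eqref{eq:discrete} to all the points $x(\sigma+j\tau)$ with $0\le\sigma+j\tau\le T$. The last sum in \eqref{eq:discrete} is then at most $J$. Integrating over $\sigma$ yields
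\[
I\le C\tau^2(1+T)+C\tau J .
\]
On a line segment, $J=0$. On a closed-loop trajectory, \eqref{eq:system} and the Cauchy--Schwarz inequality give $J\le C\tau T+L\sqrt{TI}$. In both cases, Young's inequality gives $I\le C\tau^2(1+T)$.

This holds for all small $\tau$. The difference-quotient characterization of $H^1$ \cite[Prop.~9.3]{brezis} gives absolute continuity and \eqref{eq:energy}. Applying the bound on lines parallel to the coordinate axes, and using Fubini's theorem, shows that $\pi$ is locally $H^1$.

For part 3), take $x_j=x(j\tau)$ and $S=\sum_{j<N}|u_{j+1}-u_j|^2$. The dynamics give
\[
|d_j-d_{j-1}|\le C\tau^2+L\tau|u_j-u_{j-1}| .
\]
By \eqref{eq:discrete}, $S\le C\tau(1+T)+C\sqrt{\tau TS}$, and so $S\le C\tau(1+T)$. The total variation is at most $\sqrt{NS}\le C(1+T)$.
\end{proof}

\begin{rmk}
H\"older continuity alone bounds the total variation in part 3) by $CT/\sqrt\tau$. Theorem~\ref{thm:energy} shows that the variation stays bounded as the sampling is refined, whether in time or over the body, provided that $L$ and $\delta$ stay fixed.
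\end{rmk}

\subsection{The Exact Class of Filters}

We now identify all the regularity that Assumption~\ref{as:main} forces.

\begin{definition}[Convexly Dominated Map]
Let $\Omega$ be compact and convex. A map $w:\Omega\to\R^m$ is \emph{convexly dominated} if there are $\Phi:\Omega\to\R$ and a bounded map $q:\Omega\to\R^n$ such that, for all $x,y\in\Omega$,
\begin{equation}
\label{eq:dominated}
|w(x)-w(y)|^2\le\Phi(x)-\Phi(y)-\ip{q(y)}{x-y} .
\end{equation}
\end{definition}

Such a function $\Phi$ is convex and Lipschitz, with subgradient $q$. The right side of \eqref{eq:dominated} is its Bregman divergence. In particular, $w$ is continuous and bounded.

\begin{thm}
\label{thm:class}
Let $\Omega\subset\R^n$ be compact and convex.
\begin{enumerate}
\item If Assumption~\ref{as:main} holds and $k$ has a Lipschitz derivative, then $\pi$ is convexly dominated.
\item Conversely, let $w:\Omega\to\R^m$ be convexly dominated, and let $f,g$ be Lipschitz. Extend \eqref{eq:system} by one input and two auxiliary state vectors, as follows:
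\[
\dot x=F(x,u),\qquad\dot\xi=\hat u-\xi,\qquad\dot\zeta=x-\zeta,
\]
where $\hat u=(u,u_0)\in\R^{m+1}$. There is a compact family of affine barriers $h_y(\xi,\zeta)$ whose constraints $\dot h_y+h_y\ge0$ satisfy Assumption~\ref{as:main}, with $k=0$, for $x\in\Omega$ and $(\xi,\zeta)$ in any ball. The first $m$ components of the resulting filter equal $w(x)$.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1), let $V=\frac12|\pi-k|^2$. In the notation of Lemma~\ref{lem:key},
\[
\Delta V=\ip{\pi(x)-k(x)}{\Delta\pi-\Delta k}+\tfrac12|\Delta\pi-\Delta k|^2 .
\]
The last term is at least $\frac38|\Delta\pi|^2-C|\Delta x|^2$. By \eqref{eq:oneside} and Taylor's formula for $k$, there is a constant $K$ such that
\[
\Delta V\ge\ip{p_1(x)}{\Delta x}+\tfrac14|\Delta\pi|^2-K|\Delta x|^2,
\]
where $p_1=p-(\partial k/\partial x)^T(\pi-k)$ is bounded. Thus \eqref{eq:dominated} holds with $\Phi=4V+4K|x|^2$ and $q=4p_1+8Kx$.

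For part 2), put $\tilde\Phi(x)=\Phi(x)+\frac12|x|^2$ and $\tilde q(x)=q(x)+x$. For a large constant $M$, define
\[
w_0=\big(2\tilde\Phi+M-|w|^2\big)^{1/2},\qquad W=(w,w_0).
\]
The function $\tilde\Phi$ is Lipschitz, $w$ is bounded, and the derivative of the square root tends to zero at infinity. We may therefore choose $M$ so that $w_0\ge1$ and
\[
|w_0(x)-w_0(y)|^2\le|w(x)-w(y)|^2+|x-y|^2 .
\]
Together with \eqref{eq:dominated}, this gives
\[
\tfrac12|W(x)-W(y)|^2\le\tilde\Phi(x)-\tilde\Phi(y)-\ip{\tilde q(y)}{x-y} .
\]
Since $\frac12|W|^2=\tilde\Phi+M/2$, this inequality is the same as
\begin{equation}
\label{eq:feasible}
\ip{W(y)}{W(x)-W(y)}\ge\ip{\tilde q(y)}{x-y} .
\end{equation}

For $y\in\Omega$, set
\[
h_y(\xi,\zeta)=\ip{W(y)}{\xi-W(y)}-\ip{\tilde q(y)}{\zeta-y} .
\]
The coefficients of these functions form a bounded set. Take its closure as the index set, which does not change the admissible inputs. Because $h_y$ is affine, $\dot h_y+h_y=h_y(\hat u,x)$. These constraints are affine in the state. Since $w_0\ge1$, they hold with a uniform margin at $\hat u=(0,u_0)$ for large $u_0$.

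By \eqref{eq:feasible}, the input $W(x)$ is admissible. The constraint with index $y=x$ reads $\ip{W(x)}{\hat u}\ge|W(x)|^2$, so no admissible input has smaller norm. Hence the filter equals $W(x)$.
\end{proof}

\begin{cor}
\label{cor:signals}
A map $w:[0,T]\to\R^m$ is convexly dominated if and only if it belongs to $H^1$. Consequently, every $H^1$ signal forms the first $m$ components of a closed-loop input of a barrier filter satisfying Assumption~\ref{as:main}.
\end{cor}

\begin{proof}
A convexly dominated map lies in $H^1$ by Theorems~\ref{thm:class} and~\ref{thm:energy}. Conversely, let $w\in H^1$. Let $G(r)$ be the supremum of the averages of $|\dot w|$ over the subintervals of $[0,T]$ that contain $r$. The Hardy--Littlewood maximal operator is bounded on $L^2$ \cite{stein}, so $G\in L^2$. Choose $\Phi$ with $\Phi''=2G^2$, and let $q=\Phi'$, which is bounded.

For $r$ between distinct points $x$ and $y$, we have $G(r)\ge|w(x)-w(y)|/|x-y|$. The right side of \eqref{eq:dominated} is therefore
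\[
\int_y^x2(x-r)G(r)^2\,dr\ge|w(x)-w(y)|^2 .
\]
For the last claim, apply Theorem~\ref{thm:class} to the clock $\dot x=1$.
\end{proof}

Sobolev regularity might suggest that trajectories are unique from almost every initial state. Theorem~\ref{thm:class} shows that this is false in general.

\begin{example}
\label{ex:open}
On $\Omega=[-1,1]^2$, let $\dot x_1=1$, $\dot x_2=u$ and $w(x)=x_1\psi(x_2)$, where $\psi(r)=\operatorname{sign}(r)|r|^{2/3}$. We have $\psi\in H^1$ and $|\Delta w|^2\le2|\Delta\psi|^2+2|\Delta x_1|^2$. Hence $w$ is convexly dominated and is realized by a barrier filter.

While $x_2\ne0$, the quantity $|x_2|^{1/3}-x_1^2/6$ is constant along trajectories. Every state with $x_1<0$ and $|x_2|^{1/3}<x_1^2/6$ therefore reaches the axis $x_2=0$. Once $x_1>0$, it may leave the axis at any time. Uniqueness thus fails on an open set of initial states.
\end{example}

\section{Branching and a Lipschitz Controller}
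\label{sec:branch}

The barriers in Example~\ref{ex:open} were built for the purpose. We next describe a mechanism for nonuniqueness that survives perturbation, and then a controller that removes it.

\subsection{A Robust Criterion for Branching}

Let $m=2$ and $u=(v,\omega)$, and let $f$, $g$ and $k=(k_1,k_2)$ be smooth. Suppose that $\U(x)$ is described, near a pair $(x^*,u^*)$, by
\begin{equation}
\label{eq:two}
v\le N^1(x,\omega),\qquad v\le N^2(x,\omega),
\end{equation}
where $N^1,N^2$ are smooth and concave in $\omega$. Each inequality may be the envelope of a continuum of constraints. Subscripts $x$ and $\omega$ denote partial derivatives. Put $D=N^1-N^2$ and $F^*=F(x^*,u^*)$. Our first condition says that the two constraints touch at the filtered input.

\smallskip
\noindent\textbf{(B1)} At $(x^*,\omega^*)$ we have $N^1=N^2=v^*$, $D_\omega=0$, $D_xF^*=0$, and $k-u^*=\mu(1,-N^1_\omega)$ for some $\mu>0$.
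\smallskip

For $\theta\in[0,1]$, let $\bar N=\theta N^1+(1-\theta)N^2$, and consider
\begin{equation}
\label{eq:blend}
v=\bar N,\qquad\omega-k_2+(v-k_1)\bar N_\omega=0 .
\end{equation}
Under (B1), these equations hold at $(x^*,u^*)$ for every $\theta$. After $v$ is eliminated, the second equation has $\omega$-derivative $1+\bar N_\omega^2-\mu\bar N_{\omega\omega}\ge1$ there. Thus \eqref{eq:blend} has a solution $\pi^\theta(x)=(v^\theta(x),\omega^\theta(x))$ for $x$ near $x^*$, smooth in $(x,\theta)$, with $\pi^\theta(x^*)=u^*$.

If $D(x,\omega^\theta(x))=0$, then both constraints \eqref{eq:two} are active at $\pi^\theta(x)$, and $k-\pi^\theta$ is a nonnegative combination of their outer normals. By convexity,
\begin{equation}
\label{eq:vertex}
D(x,\omega^\theta(x))=0\quad\Longrightarrow\quad\pi(x)=\pi^\theta(x).
\end{equation}

Define the following functions of $\theta$, with all derivatives evaluated at $(x^*,u^*)$:
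\begin{align*}
\dot u(\theta)&=(\dot v(\theta),\dot\omega(\theta))=\pi^\theta_xF^*,\\
A(\theta)&=F_xF^*+g(x^*)\dot u(\theta),\\
Q(\theta)&=\tfrac12D_{xx}[F^*,F^*]+\dot\omega\,D_{x\omega}F^*+\tfrac12\dot\omega^2D_{\omega\omega},\\
\Psi(\theta)&=D_xA(\theta)+2Q(\theta).
\end{align*}
Thus $\Psi(\theta)$ is the second time derivative of $D$ at $t=0$ when the plant starts at $x^*$ with input $u^*+t\dot u(\theta)$. The remaining conditions are these.

\smallskip
\noindent\textbf{(B2)} Some $\theta_0\in(0,1)$ satisfies $\Psi(\theta_0)=0$ and $\Psi'(\theta_0)Q'(\theta_0)<0$.

\smallskip
\noindent\textbf{(B3)} We have $n=3$, and the map $\Xi(x)=(D,D_\omega,D_xF)$, evaluated at $(x,\pi^1(x))$, has an invertible derivative at $x^*$.

\begin{thm}
\label{thm:branch}
In the setting of \eqref{eq:two}, assume (B1) and (B2).
\begin{enumerate}
\item A continuum of distinct closed-loop trajectories starts at $x^*$, and a continuum arrives at $x^*$ in finite time.
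\item There are $c_1,c_2>0$ and states $x_t,x_t'$ tending to $x^*$ as $t\to0$ such that, for all small $t>0$,
\begin{equation}
\label{eq:pairs}
|\pi(x_t)-\pi(x_t')|\ge c_1t,\qquad|x_t-x_t'|\le c_2t^2 .
\end{equation}
Hence $\pi$ has no H\"older exponent above $1/2$ on any neighborhood of $x^*$.
\item If (B3) also holds, then all smooth data $(N^1,N^2,f,g,k)$ of the same type that are sufficiently close in $C^2$ satisfy (B1)--(B3) at a nearby pair.
\end{enumerate}
\end{thm}

\begin{proof}
Substitute $x=x^*+tF^*+t^2X$, with $X\in\R^n$. By (B1), the function $D(x,\omega^\theta(x))$ and its first $t$-derivative vanish at $t=0$ for all $X$ and $\theta$. Also $F(x,\pi^\theta(x))=F^*$ at $t=0$. Hence
\[
S=\frac{D(x,\omega^\theta(x))}{t^2},\qquad
\tilde A=\frac{F(x,\pi^\theta(x))-F^*}{t}
\]
extend smoothly to $t=0$ as functions of $(t,X,\theta)$. Using $D_\omega=0$, we find
\[
S(0,X,\theta)=D_xX+Q(\theta),\qquad\tilde A(0,X,\theta)=A(\theta).
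\]

Let $X_0=A(\theta_0)/2$. Then $S(0,X_0,\theta_0)=\Psi(\theta_0)/2=0$. Since $Q'(\theta_0)\ne0$, the equation $S=0$ has a smooth solution $\theta=\Theta(t,X)\in(0,1)$ near $(0,X_0)$. By \eqref{eq:vertex}, any solution of
\[
t\,\frac{dX}{dt}=\tilde A(t,X,\Theta(t,X))-2X
\]
that stays near $X_0$ for small $t\neq0$ gives a closed-loop trajectory $x(t)$.

In the time $\sigma=\log|t|$, this equation becomes
\begin{equation}
\label{eq:blowup}
\frac{dt}{d\sigma}=t,\qquad\frac{dX}{d\sigma}=\tilde A(t,X,\Theta(t,X))-2X .
\end{equation}
The point $(0,X_0)$ is an equilibrium. The linearization there is block triangular, with diagonal blocks $1$ and
\[
-2I-A'(\theta_0)D_x/Q'(\theta_0).
\]
The second block is a rank-one perturbation of $-2I$. Its eigenvalues are $-2$, with multiplicity $n-1$, and
\[
-2-\frac{D_xA'(\theta_0)}{Q'(\theta_0)}=-\frac{\Psi'(\theta_0)}{Q'(\theta_0)}>0 .
\]
The equilibrium is therefore hyperbolic. By the unstable manifold theorem \cite{perko}, it has a two-dimensional local unstable manifold, tangent to the unstable subspace. Orbits on this manifold remain near the equilibrium and converge to it as $\sigma\to-\infty$.

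The covector $dt$ is a left eigenvector with eigenvalue $1$. It vanishes on the stable subspace, and so it does not vanish on the unstable subspace. For small $t_0\ne0$, the unstable manifold thus meets $\{t=t_0\}$ in a curve. Each point of this curve gives a trajectory with $x(t)\to x^*$ and $\dot x(t)\to F^*$ as $t\to0$, and different points give different states at time $t_0$. Taking $t_0>0$ and $t_0<0$ proves part 1).

For part 2), note that $D_x\ne0$, since otherwise $\Psi'=2Q'$, contrary to (B2). Also $\dot\omega'(\theta_0)\ne0$, because $Q'(\theta_0)\ne0$. Hence some $X_1$ near $X_0$ satisfies $\dot\omega(\Theta(0,X_1))\ne\dot\omega(\theta_0)$. For $j=0,1$, \eqref{eq:vertex} gives
\[
\pi(x^*+tF^*+t^2X_j)=u^*+t\,\dot u(\Theta(0,X_j))+O(t^2),
\]
which proves \eqref{eq:pairs}.

For part 3), a $C^2$-small change in the data changes $\pi^1$ and $\Xi$ by a $C^1$-small amount. The perturbed map $\Xi$ therefore has a nondegenerate zero $\tilde x$ near $x^*$. This gives (B1) and (B3) at $(\tilde x,\pi^1(\tilde x))$. By \eqref{eq:blend}, $\Psi$ and $Q$ are smooth functions of $\theta$ and of the derivatives of the data up to order two at that pair. So the simple zero of $\Psi$ and the strict inequality in (B2) persist.
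\end{proof}

\subsection{An Averaged Controller with Optimal Lipschitz Constant}

Let $m$ be arbitrary again. Write $P_x$ for the Euclidean projection onto $\U(x)$, and $d(x)=|\pi(x)-k(x)|$. For $0<\epsilon\le1$, define
\begin{equation}
\label{eq:average}
u_\epsilon(x)=\mathbb E\big[P_x\big(k(x)+\epsilon\,d(x)Z\big)\big],
\end{equation}
where $Z$ is uniformly distributed in the unit ball of $\R^m$. This is a deterministic feedback law, and it returns $k(x)$ whenever $k(x)$ is admissible.

\begin{thm}
\label{thm:average}
Under Assumption~\ref{as:main}, the controller $u=u_\epsilon$ is $Cm/\epsilon$-Lipschitz on $\Omega$ and satisfies
\begin{equation}
\label{eq:near}
u(x)\in\U(x),\quad|u(x)-k(x)|^2\le(1+\epsilon^2)\,d(x)^2 .
\end{equation}
Its closed-loop trajectories in $\Omega$ are therefore unique.

Conversely, suppose that (B1) and (B2) hold at an interior point of $\Omega$. Then there is $c>0$ such that, for all small $\epsilon$, every controller satisfying \eqref{eq:near} on $\Omega$ has Lipschitz constant at least $c/\epsilon$.
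\end{thm}

\begin{proof}
Fix $x$. Let $|e|\le\epsilon d$ and $z=P_x(k+e)-\pi$. The projection inequality $\ip{k+e-\pi-z}{-z}\le0$ gives $\ip{\pi-k}{z}\le\ip{e}{z}-|z|^2$. Hence
\[
|\pi+z-k|^2\le d^2+2\ip{e}{z}-|z|^2\le d^2+|e|^2 .
\]
Both conditions in \eqref{eq:near} are convex, so they pass to the average.

Next let $\rho_x(\kappa)=\dist(\kappa,\U(x))$. We claim that
\begin{equation}
\label{eq:distance}
|\rho_x(\kappa)-\rho_{x'}(\kappa)|\le C|\Delta x|\qquad\text{for }|\kappa|\le3L .
\end{equation}
Indeed, $|P_x\kappa|\le7L$, so $P_x\kappa$ violates each constraint at $x'$ by at most $C|\Delta x|$. Moving it a fraction $\min\{1,C|\Delta x|/\delta\}$ of the way to $\bar u(x')$ makes it admissible at $x'$. This and symmetry prove \eqref{eq:distance}. In particular, $d$ is $C$-Lipschitz.

To compare $u_\epsilon(x)$ and $u_\epsilon(x')$, assume $d(x)\ge d(x')$. If $d(x)\le|\Delta x|$, then \eqref{eq:near} already gives $|\Delta u_\epsilon|\le C|\Delta x|$. Otherwise, put $\kappa=k(x)$ and $r=\epsilon d(x)>0$. Projections are nonexpansive, so $u_\epsilon(x')$ is within $C|\Delta x|$ of $\mathbb E[P_{x'}(\kappa+rZ)]$. Moreover,
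\[
P_x-P_{x'}=\tfrac12\nabla(\rho_{x'}^2-\rho_x^2).
\]
On the ball of radius $r$ about $\kappa$, both distances are at most $Cd(x)$. By \eqref{eq:distance}, $|\rho_{x'}^2-\rho_x^2|\le Cd(x)|\Delta x|$ on this ball. The divergence theorem now yields
\[
\big|\mathbb E[(P_x-P_{x'})(\kappa+rZ)]\big|\le\frac mr\,Cd(x)|\Delta x|=\frac{Cm}\epsilon|\Delta x| .
\]

For the converse, let $u$ satisfy \eqref{eq:near}. The projection inequality gives
\[
|u-\pi|^2\le|u-k|^2-d^2\le4L^2\epsilon^2 .
\]
Take $t=5L\epsilon/c_1$ in \eqref{eq:pairs}. Then $|u(x_t)-u(x_t')|\ge L\epsilon$, while $|x_t-x_t'|\le25c_2L^2\epsilon^2/c_1^2$.
\end{proof}

\begin{rmk}
Replacing the expectation in \eqref{eq:average} by any finite average over the ball preserves \eqref{eq:near}. The Lipschitz bound is proved only for the exact expectation.
\end{rmk}

\section{Case Study}
\label{sec:case}

The experiment in \cite{extent} uses a unicycle with an elliptical extent. We show that a robot of this type can branch. Let
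\[
\dot x_1=v\cos\phi,\qquad\dot x_2=v\sin\phi,\qquad\dot\phi=\omega,
\]
with $x=(x_1,x_2,\phi)$. A workspace point $y$ has forward and lateral coordinates
\begin{align*}
r&=(y_1-x_1)\cos\phi+(y_2-x_2)\sin\phi,\\
z&=-(y_1-x_1)\sin\phi+(y_2-x_2)\cos\phi .
\end{align*}
These satisfy $\dot r=\omega z-v$ and $\dot z=-\omega r$. Take
\begin{gather*}
E=2r^2+z^2-52,\qquad k\equiv(57,-199),\\
\alpha_1(s)=\tfrac65s,\qquad\alpha_2(s)=\Gamma s .
\end{gather*}
The safe set is a large disc with two posts of radius $\varrho$ removed, centered at $y^1=(2,8)$ and $y^2=(3,8)$:
\[
h(y)=(100^2-|y|^2)\prod_{i=1}^2\big(|y-y^i|^2-\varrho^2\big).
\]
We use the fixed workspace $|y|\le101$. Closeness of data is measured on a sufficiently large compact set of their arguments.

\begin{thm}
\label{thm:unicycle}
Fix $\varrho>0$ sufficiently small, and then $\Gamma$ sufficiently large. For the system above, and for all smooth data $(f,g,E,h,\alpha_1,\alpha_2,k)$ sufficiently close to it in $C^4$, there is a state with the following properties. The extent lies in the interior of $\C$, the constraints \eqref{eq:extent} satisfy Assumption~\ref{as:main} nearby, and (B1)--(B3) hold.

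In particular, a continuum of closed-loop trajectories starts at this state, and the filter has no H\"older exponent above $1/2$ near it.
\end{thm}

\begin{proof}
We first verify (B1)--(B3) at $x^*=0$ and $u^*=(7,1)$ for the two constraints $\dot E+\frac65E\ge0$ at the points $y^1,y^2$. Since $\dot E=-4rv+2rz\omega$ and $r>0$, each constraint reads
\[
v\le N(r,z,\omega):=\frac{z\omega}2+\frac{3(2r^2+z^2-52)}{10r} .
\]
Thus $N^i=N(r_i,z_i,\omega)$, where $(r_i,z_i)$ are the coordinates of $y^i$. At $z=8$, $\omega=1$ and $r\in\{2,3\}$, we have $N=7$, $N_\omega=4$, $N_{z\omega}=\frac12$ and $N_{r\omega}=N_{\omega\omega}=0$. The other derivatives are
\[
\begin{array}{c|ccccc}
r&N_r&N_z&N_{rr}&N_{rz}&N_{zz}\\\hline
2&-3/10&29/10&9/10&-6/5&3/10\\
3&1/5&21/10&4/15&-8/15&1/5
\end{array}
\]

\emph{Condition (B1).} Under the input $u^*$, we have $\dot r=1$ and $\dot z=-r$. For both posts, $N_r-rN_z=-61/10$, so $D_xF^*=0$. Also $k-u^*=50(1,-4)$. Hence (B1) holds with $\mu=50$.

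\emph{Condition (B2).} Differentiating \eqref{eq:blend} along $F^*$ gives
\[
\dot v=4\dot\omega-\tfrac{61}{10},\qquad\dot\omega+4\dot v+25(3-\theta)=0 .
\]
Therefore $\dot\omega(\theta)=(125\theta-253)/85$. Under the input $u^*+t\dot u$, at $t=0$,
\[
\ddot r=4\dot\omega+\tfrac{61}{10}-r,\qquad\ddot z=-r\dot\omega-1 .
\]
The second time derivative of $N$ is
\[
N_r\ddot r+N_z\ddot z+N_{rr}-2rN_{rz}+r^2N_{zz}-r\dot\omega .
\]
This equals $-9\dot\omega+\frac{277}{100}$ for $r=2$, and $-\frac{17}2\dot\omega+\frac{284}{75}$ for $r=3$. Also $D_{x\omega}F^*=\frac12$ and $D_{\omega\omega}=0$. Consequently,
\[
\Psi=-\tfrac12\dot\omega-\tfrac{61}{60},\qquad Q=\tfrac12\dot\omega+\text{const}.
\]
Thus $\Psi'Q'<0$, and $\Psi$ vanishes at $\theta_0=481/750\in(0,1)$.

\emph{Condition (B3).} We have $D_\omega=\frac12\sin\phi$ and, at $x^*$, $(D_{x_1},D_{x_2})=(\frac12,-\frac45)$. The first two components of $\Xi$ therefore have independent gradients. Their common zero set is a curve with tangent $(8,5,0)$ at $x^*$. On this curve,
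\[
\phi=0,\quad r_2=r_1+1,\quad z_1=z_2=z,\quad z^2-52=2r_1r_2 .
\]
It follows that $N^1=\frac12z\omega+\frac35(r_1+r_2)$ and
\[
D_xF=\frac{\omega^2}2-\frac35\Big(\frac1{r_1}+\frac1{r_2}\Big)(z\omega-v)
\]
there. Let a prime denote differentiation along the curve at $x^*$, so that $r_i'=-8$ and $z'=-5$. Equations \eqref{eq:blend} with $\theta=1$ give
\[
v'=4\omega'-\tfrac{121}{10},\qquad\omega'+4v'+125=0 .
\]
Hence $\omega'=-383/85$, and
\[
(D_xF)'=\omega'-\tfrac{26}{15}-\tfrac12(8\omega'-5-v')=-\tfrac{793}{1020}\ne0 .
\]
This proves (B3).

\emph{Round posts.} Let $s_0=\frac{\partial E}{\partial x}F+\alpha_1(E)$. At $(x^*,y^i,u^*)$, its derivative in $z$ is $2r+96/5$, so $\nabla_ys_0\ne0$. For $e$ on the unit circle, consider
\[
\big(s_0(x,y^i+\varrho e,u)-s_0(x,y^i,u)\big)/\varrho .
\]
This extends smoothly to $\varrho=0$, where it equals $\ip{\nabla_ys_0}{e}$ and has a unique, nondegenerate minimizer $e$. Therefore
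\[
G^i(x,u)=\min_{|y-y^i|=\varrho}s_0(x,y,u)
\]
is smooth on a fixed neighborhood of $(x^*,u^*)$ for small $\varrho$, and converges there to $s_0(x,y^i,u)$ in $C^2$ as $\varrho\to0$. It is concave in $u$, and $\partial G^i/\partial v<0$.

The inequalities $G^i\ge0$ thus have the form \eqref{eq:two}, with data that are $C^2$-close to those just examined. By part 3) of Theorem~\ref{thm:branch}, they satisfy (B1)--(B3) at a nearby pair. Fix such a $\varrho$. Since $E(x^*,y^1)=20$ and $E(x^*,y^2)=30$, we may assume that the extent lies in the interior of $\C$ at the new state.

\emph{The remaining constraints.} At $(x^*,u^*)$,
\begin{align*}
s_0&=\tfrac{12}5r^2+2rz+\tfrac65z^2-28r-\tfrac{312}5\\
&\ge\tfrac12|y|^2-28|y|-63 .
\end{align*}
This is positive on the outer circle $|y|=100$, so the constraints there are inactive nearby.

The gradient of $h$ does not vanish on $\partial\C$, and $h>0$ in the interior of $\C$. Hence $h\ge c_0\dist(\cdot,\partial\C)$ on $\C$ for some $c_0>0$. Choose $\Gamma$ so that $\Gamma c_0$ strictly exceeds the Lipschitz constant of $s_0$ in $y$, for $x$ near $x^*$ and $|u|\le10$. Comparing each $y\in\C$ with a nearest boundary point gives, for these $x$ and $u$,
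\[
\min_{y\in\C}\M(x,y,u)=\min_{y\in\partial\C}s_0(x,y,u).
\]
So \eqref{eq:extent} is locally equivalent to $G^1,G^2\ge0$. At $u=0$ the right side is $\frac65\min_{\partial\C}E>0$, which gives Assumption~\ref{as:main} locally.

\emph{Perturbations.} With $\varrho$ and $\Gamma$ fixed, a $C^4$-small change of the data preserves the three regular boundary curves, the unique nondegenerate minimizers on the posts, and all the strict inequalities above. It changes $G^1,G^2$, and hence $N^1,N^2$, by a $C^2$-small amount. A second application of Theorem~\ref{thm:branch} completes the proof.
\end{proof}

\begin{rmk}
The shape of the extent matters here. If $E=r^2+z^2-R^2$, a disc centered on the axle, then $\omega$ does not appear in \eqref{eq:extent}. Under Assumption~\ref{as:main}, the filter then only saturates $v$, and it is Lipschitz by \eqref{eq:distance}. For the ellipse, the first part of the proof shows that two point constraints already cause branching. Reducing to finitely many constraints therefore does not by itself restore uniqueness.
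\end{rmk}

\section{Concluding Remarks}
\label{sec:conclusion}

With strict feasibility and Lipschitz state derivatives, a safety filter produces inputs with square-integrable rate, however many constraints describe the body. For general families of barriers, no stronger regularity of the input holds. This regularity does not make trajectories unique, even for an open set of smooth wheeled robots. Averaging restores uniqueness, with the best possible order of Lipschitz constant for a given excess cost. The branching in Theorem~\ref{thm:unicycle} occurs at particular states, and we leave open whether a generic rigid body has unique trajectories from almost every initial state.

\end{document}
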